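\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Age of Information Regret Bound in Multi-Channel Networks with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the relation between the Age of Information (AoI) regret and the expected number of sub-optimal channel selections in a multi-source network with side information. Chen, Wang, Wang and Song state that the two have the same order when one source-channel pair is scheduled per slot, and that the upper bound persists for several pairs. We give a short proof that treats all cases together. The regret is a sum of one-slot losses, and the slope of the optimal value function in each age lies between two constants. The lower bound holds for every channel policy. The upper bound needs a weak form of an independence property that the original proof uses implicitly, and we show that it is false for unrestricted policies. For those policies, the same proof gives the bound with a logarithmic factor, which cannot be removed.
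\end{abstract}

\begin{IEEEkeywords}
Age of Information, contextual bandit, regret, dynamic programming
\end{IEEEkeywords}

\section{Introduction}
A monitor that acts on remote measurements needs them to be recent, and the Age of Information (AoI) \cite{Kaul} quantifies this requirement. When the channel statistics are known, minimizing AoI is a Markov decision problem. Serving the oldest source is optimal in the symmetric networks of \cite{Kadota}, and monotonicity of the value function is used in \cite{Hsu} to study random arrivals.

When the statistics must be learned, the price of learning is measured by the AoI regret, introduced for one source in \cite{Bhandari}. For several sources with random arrivals, \cite{Atay} outlines a proof that this regret has the order of the expected number of sub-optimal channel selections. Chen, Wang, Wang and Song \cite[Theorem 1]{Chen} extend the statement to time-varying channels with side information, and its upper bound to several simultaneous transmissions. More recently, \cite{Wang} bounds the AoI regret by $\mathcal{O}(\log T)$ times the channel regret over a horizon $T$. That result concerns one transmission per slot and always-fresh packets, where the optimal source policy is known explicitly.

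With random arrivals, however, no explicit optimal source policy is available. The proof in \cite{Chen} therefore couples the channels, builds two auxiliary policies, and follows the periods during which their ages disagree with those of the learner or the benchmark. Its upper bound takes for granted that each source is scheduled within a bounded number of slots. It also factors an expectation \cite[Eq.~(10)]{Chen} as if a sub-optimal selection were independent of the current age.

In this letter, we derive all the bounds from one identity and one lemma, evaluated along the learner's own trajectory. No bound on the scheduling intervals is assumed, and several transmissions need no separate argument. The independence step, on the other hand, cannot simply be dropped: \emph{read literally for any channel policy, the upper bound of \cite[Theorem 1]{Chen} is false}. We prove it under a condition weaker than that independence, and we give the correct bound for all other policies.

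The ingredients have precedents. The identity is the performance difference lemma \cite{Kakade}, a form of which is applied to queueing bandits in \cite{Bae}. Letting one system copy the decisions of another appears in \cite{Atay,Chen}. Our exchange step is a one-slot version of the oldest-first principle of \cite{Kadota}. Counting as many successes as there are sources, and paying a logarithm for an exponential age tail, appear in \cite{Wang}. The observation that joins them is that the unknown optimal policy only has to be understood in slots where \emph{every} source receives a packet.

\section{Problem Formulation}
\subsection{System Model}
We use the network of \cite{Chen}, with $M$ sources, $N$ channels and slots $t=1,\dots,T$. At the start of each slot, every source independently receives a packet with probability $\lambda\in(0,1]$, and it stores only its newest packet. An \emph{action} is a set of at most $p$ disjoint source-channel pairs. Channel $n$ is ON with probability $\mu_n(t)$, and $\mu^\star(t)=\max_n\mu_n(t)$. A transmission succeeds if its channel is ON, and its outcome is then observed. A scheduled source with an empty queue sends a dummy packet, which has no effect.

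Let $H_t$ be the channel information of the benchmark in slot $t$. It contains $H_{t-1}$, the side information, any random seeds of the policies, and the joint law of the channel states in slot $t$. It may also contain future laws, which gives a benchmark in hindsight. The process $H=(H_0,\dots,H_T)$ is arbitrary but independent of the arrivals. Given $H$ and the arrivals, the channel states of different slots are drawn independently from these laws. The action $a(t)$ may depend on $H_t$, on the arrivals up to slot $t$, and on earlier actions and outcomes. A learner uses only part of this information, and the linear model of \cite{Chen} is a special case.

\subsection{Age of Information}
Let $g_m(t)$ be the generation time of the newest packet of source $m$ delivered by the end of slot $t$, so that its AoI is $x_m(t)=t-g_m(t)$. Let $\tau_m(t)$ be the age of the newest packet generated at the source, and start from $\bm{x}(0)=\bm{\tau}(0)=\bm{0}$. With $y_m(t)=x_m(t-1)+1$, we have
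\begin{equation*}
x_m(t)=\begin{cases}\tau_m(t),&\text{if $m$ transmits successfully in slot $t$},\\ y_m(t),&\text{otherwise}.\end{cases}
\end{equation*}
Here $y_m(t)\ge\tau_m(t)$, with strict inequality exactly when source $m$ has a packet waiting. We write $|\bm{x}|=\sum_m x_m$ and $Y(t)=\max_m y_m(t)$, and compare vectors componentwise.

\subsection{Optimization Problem}
Let $V_t(\bm{x},\bm{\tau})$ be the least expected value of $\sum_{s=t}^T|\bm{x}(s)|$, given $H_t$, when slot $t$ ends in state $(\bm{x},\bm{\tau})$. Let $Q_t(a)$ be the mean of $V_t(\bm{x}(t),\bm{\tau}(t))$ over the channel states of slot $t$ when action $a$ is taken. The optimal policy $\pi^\star$ minimizes $Q_t$ in every slot. The AoI regret of a policy $\pi$ and its loss in slot $t$ are
\begin{align*}
R(T)&=\E\sum_{t=1}^T|\bm{x}(t)|-\E V_0(\bm{0},\bm{0}),\\
\delta(t)&=Q_t(a(t))-\min_a Q_t(a)\ge0 .
\end{align*}
Put $v_t=\E V_t(\bm{x}(t),\bm{\tau}(t))=\E Q_t(a(t))$. The Bellman equation gives $v_{t-1}=\E|\bm{x}(t-1)|+\E\min_aQ_t(a)$, so that $\E\delta(t)=v_t-v_{t-1}+\E|\bm{x}(t-1)|$. Since $v_T=\E|\bm{x}(T)|$, summing over $t$ yields
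\begin{equation}\label{Eq:identity}
R(T)=\sum_{t=1}^T\E\,\delta(t).
\end{equation}

A policy $\pi$ consists of a source policy, which selects a set $S(t)$ of sources, and a channel policy $\pi^c$, which then assigns a channel to each of them. In \cite[Eq.~(2)]{Chen}, the optimal source policy $\pi_{s^\star}$ is one that minimizes the expected AoI for every channel policy. We need only the following consequence, which holds almost surely:
\begin{equation}\label{Eq:greedy}
S(t)\text{ is the source set of some minimizer of }Q_t .
\end{equation}
To see this, fix $t$. Consider the channel policy that follows $\pi^c$ before slot $t$ and from then on chooses the assignment with the smallest $Q$. Against it, switching from $\pi_{s^\star}$ to rule \eqref{Eq:greedy} in slot $t$ leaves the earlier terms of \eqref{Eq:identity} unchanged and makes all the others zero. Since $\pi_{s^\star}$ does at least as well, its $t$-th term is zero too, which is \eqref{Eq:greedy}.

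\begin{rem}
A source policy satisfying \eqref{Eq:greedy} always exists. Our results thus also apply when no single source policy is optimal for all channel policies at once.
\end{rem}

\section{Problem Resolution}
\subsection{AoI Regret Bound}
Let $e(t)$ be the indicator of a sub-optimal channel selection in slot $t$. For $p=1$, this means that a waiting packet is sent over a channel with $\mu_n(t)<\mu^\star(t)$; the algorithms of \cite{Chen} select no channel when no packet is waiting. For $p>1$, it means that the channels are not assigned to $S(t)$ as in a minimizer of $Q_t$. Let $K^\pi(T)=\sum_te(t)$. Counting wrongly assigned pairs instead of slots changes this number by a factor of at most $p$.

The age reduction at stake in slot $t$ is
\begin{equation*}
G(t)=\sum_{m\in S(t)}\bigl(y_m(t)-\tau_m(t)\bigr).
\end{equation*}
We write the plain and the weighted counts as
\begin{equation*}
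\bar K=\E[K^\pi(T)],\qquad W=\sum_{t=1}^T\E[e(t)G(t)].
\end{equation*}

\begin{Def}[Age-Neutral Policy]
A channel policy is \emph{age-neutral} if there is a constant $\kappa$, independent of $T$, such that for all $t$,
\begin{equation}\label{Eq:neutral}
\Prob\bigl(e(t)=1\mid \bm{x}(t-1),H\bigr)\le\kappa\,\Prob\bigl(e(t)=1\mid H\bigr),
\end{equation}
or if the same holds with $H$ omitted on both sides.
\end{Def}

The independence used in \cite[Eq.~(10)]{Chen} corresponds to $\kappa=1$.

\begin{theorem}\label{Thm:main}
Suppose that $\mu_n(t)\ge\mu_{\min}>0$ for all $n,t$, and let $D=M/(\lambda^M\mu_{\min})$. Under the optimal source policy, or any source policy satisfying \eqref{Eq:greedy}, the following hold for every $T$.

(i) Let $p=1$, and let $\mu^\star(t)-\mu_n(t)\ge\Delta_{\min}>0$ for every sub-optimal channel in every slot. Then every channel policy satisfies
\begin{equation*}
\Delta_{\min}\bar K\le\Delta_{\min}W\le R(T)\le DW .
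\end{equation*}

(ii) For every $p$, every age-neutral channel policy satisfies
\begin{equation*}
R(T)\le\kappa pD^2\bar K .
\end{equation*}

(iii) For every $p$, every channel policy satisfies
\begin{equation*}
R(T)\le2pD^2\bar K\ln(2T/\bar K),
\end{equation*}
where the right side is read as $0$ if $\bar K=0$.

In particular, age-neutral policies have $R(T)=\Theta(\E[K^\pi(T)])$ in the setting of (i), and $R(T)=\mathcal{O}(\E[K^\pi(T)])$ for every $p$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{App:main}. The idea is that an extra unit of age costs one unit per slot until the source is next served, which takes at least one slot and on average at most $D$. The loss in \eqref{Eq:identity} caused by a sub-optimal selection is therefore governed by $G(t)$. The same waiting time, measured from an earlier slot, bounds the ages and hence $G(t)$.
\end{IEEEproof}

\subsection{Age-Neutral Policy}
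Parts (i) and (ii) contain the conclusions of \cite[Theorem 1]{Chen}. In the setting of (i), we also see that $R(T)=\Theta(\bar K)$ holds \emph{if and only if} $W=\mathcal{O}(\bar K)$.

For an example of \eqref{Eq:neutral}, let $p=1$ and let the channel be chosen from $H_t$ alone. By \eqref{Eq:single} below, a packet is sent whenever one is waiting, which has probability at least $\lambda$ given $H$. Hence \eqref{Eq:neutral} holds with $\kappa=1/\lambda$.

\begin{rem}
The upper bounds use only that $e(t)=0$ implies $\delta(t)=0$. They remain valid for any larger indicator, such as one that also counts dummy transmissions, as in \cite{Atay}. For that count with $p=1$, we have $W\ge\lambda\bar K$ whenever the channel choice is independent of the current arrivals, so the lower bound loses only a factor $\lambda$.
\end{rem}

\subsection{Age-Dependent Policy}
A policy that never reads the ages can still fail to be age-neutral, because the ages depend on the transmission outcomes that it observes. This is enough to break the linear bound.

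\begin{theorem}\label{Thm:example}
Let $M=p=1$, $N=2$, $\mu_1(t)=1/2$, $\mu_2(t)=1/4$ and $\lambda\in(0,1]$. There is a channel policy, using only past deliveries and not depending on $T$, such that for every source policy and every $T>4$, we have $R(T)>0$ and
\begin{equation*}
R(T)\ge\frac{\lambda}{16}\log_4(T/4)\,\E[K^\pi(T)] .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The policy picks the worse channel only after a long run without a delivery. Appendix \ref{App:example} gives the computation.
\end{IEEEproof}

\begin{rem}
We do not claim that the LinUCB and Thompson sampling policies of \cite{Chen}, or their age-dependent variants, are age-neutral. They are covered by (iii), under which $\bar K=o(T)$ still implies $R(T)=o(T)$.
\end{rem}

\section{Conclusion}
The relation between AoI regret and sub-optimal channel selections follows from the Bellman equation and a two-sided bound on the slope of the value function. The linear upper bound holds for age-neutral policies, and unrestricted policies can lose a logarithmic factor but no more. Our constant $D$ is exponential in $M$ when $\lambda<1$, and it would be interesting to replace it by a polynomial.

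\appendices
\section{Proof of Theorem \ref{Thm:main}}\label{App:main}
Let $q=\lambda^M\mu_{\min}$, and let $Z$ be the number of independent Bernoulli$(q)$ trials needed to obtain $M$ successes. Then $\E Z=D$.

\begin{lemma}\label{Lem:slope}
For all $t$ and all $\bm{x}\ge\bm{x}'\ge\bm{\tau}$,
\begin{equation}\label{Eq:slope}
|\bm{x}-\bm{x}'|\le V_t(\bm{x},\bm{\tau})-V_t(\bm{x}',\bm{\tau})\le D\,|\bm{x}-\bm{x}'| .
\end{equation}
Moreover, under \eqref{Eq:greedy} and any channel policy, each $Y(t)$ is stochastically dominated by $Z$, given $H$.
\end{lemma}
\begin{IEEEproof}
\emph{Copying.} Start two systems from $(\bm{x},\bm{\tau})$ and $(\bm{x}',\bm{\tau})$ at the end of slot $t$, with the same arrivals, channel states and actions. They make the same observations, so either can copy a policy of the other. The two ages of source $m$ differ by $x_m-x_m'$ until its first successful transmission after slot $t$, and agree from then on. The total costs therefore differ by
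\begin{equation}\label{Eq:copy}
\sum_{m=1}^M(x_m-x_m')L_m,
\end{equation}
where $L_m\ge1$ counts the slots of $[t,T]$ before that transmission (all of them if there is none). Using the actions that are optimal from $\bm{x}$ gives the left inequality of \eqref{Eq:slope}.

\emph{Exchange.} Suppose that every source receives a packet in slot $s$, so that $\bm{\tau}(s)=\bm{0}$. We claim that every minimizer of $Q_s$ schedules an oldest source, meaning one with the largest $y_m=y_m(s)$. Take an action that does not, and let $j$ be an oldest source. If the action is empty, scheduling $j$ strictly lowers $Q_s$, by the inequality just proved. Otherwise, give $j$ the channel of a scheduled source $i$. Nothing changes if that channel is OFF. If it is ON, the ages of $(i,j)$ become $(y_i,0)$ instead of $(0,y_j)$. Since $V_s(\cdot,\bm{0})$ is symmetric in the sources and $y_i<y_j$, this strictly lowers $Q_s$ as well, proving the claim.

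\emph{Counting.} Call a slot \emph{good} if every source receives a packet and an oldest source transmits successfully. Under \eqref{Eq:greedy}, the claim shows that each slot is good with probability at least $q$, given $H$ and the earlier slots. The sources with $g_m\le t$ are strictly older than the others. As long as any remain, each good slot after $t$ removes at least one of them, so none remains after $M$ good slots. Hence, from any state at the end of slot $t$ and for $0\le k\le T-t$,
\begin{equation}\label{Eq:tail}
\Prob\Bigl(\min_m g_m(t+k)\le t\Bigm| H\Bigr)\le\Prob(Z>k).
\end{equation}

Now use in \eqref{Eq:copy} the actions that are optimal from $\bm{x}'$, which satisfy \eqref{Eq:greedy} in that system. If $L_m>k$, then $t+k\le T$ and $g_m(t+k)\le t$. Summing \eqref{Eq:tail} over $k$ gives $\E[L_m\mid H]\le D$, and the right inequality of \eqref{Eq:slope} follows.

Finally, $Y(s)>k$ means that $\min_mg_m(s-1)\le s-1-k$. This is impossible if $k\ge s$. Otherwise, \eqref{Eq:tail} with $t=s-1-k$ bounds its probability by $\Prob(Z>k)$.
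\end{IEEEproof}

We now prove the theorem. For a set $S$ of sources, let $\bm{y}^S(t)$ be $\bm{y}(t)$ with $y_m(t)$ replaced by $\tau_m(t)$ for each $m\in S$, and let
\begin{equation*}
\Gamma_t(S)=V_t(\bm{y}(t),\bm{\tau}(t))-V_t(\bm{y}^S(t),\bm{\tau}(t)).
\end{equation*}
By \eqref{Eq:slope}, $G(t)\le\Gamma_t(S(t))\le DG(t)$.

\textbf{Part (i):} For $p=1$, the pair $(m,n)$ has
\begin{equation}\label{Eq:single}
Q_t(m,n)=V_t(\bm{y}(t),\bm{\tau}(t))-\mu_n(t)\,\Gamma_t(\{m\}),
\end{equation}
and idling corresponds to a success probability of zero. If channel $n$ is used, \eqref{Eq:greedy} therefore gives
\begin{equation*}
\delta(t)=\bigl(\mu^\star(t)-\mu_n(t)\bigr)\Gamma_t(S(t)),
\end{equation*}
while $\delta(t)=0$ if $S(t)$ is empty. In particular, $e(t)=0$ implies $\delta(t)=0$. With the gap assumption, we obtain
\begin{equation*}
\Delta_{\min}\,e(t)G(t)\le\delta(t)\le D\,e(t)G(t).
\end{equation*}
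Since $G(t)\ge1$ when $e(t)=1$, part (i) follows from \eqref{Eq:identity}.

\textbf{Part (ii):} For any $p$, every action with source set $S(t)$ leads to an age vector between $\bm{y}^{S(t)}(t)$ and $\bm{y}(t)$. By \eqref{Eq:greedy}, these actions include both $a(t)$ and a minimizer of $Q_t$. As $V_t$ is increasing in $\bm{x}$, we get $\delta(t)\le e(t)\Gamma_t(S(t))$. Using $G(t)\le pY(t)$ in \eqref{Eq:identity},
\begin{equation}\label{Eq:upper}
R(T)\le pD\sum_{t=1}^T\E[e(t)Y(t)].
\end{equation}
Since $Y(t)$ is a function of $\bm{x}(t-1)$, condition \eqref{Eq:neutral} and Lemma \ref{Lem:slope} give
\begin{equation*}
\E[e(t)Y(t)]\le\kappa\,\E\bigl[\E[e(t)\mid H]\,\E[Y(t)\mid H]\bigr]\le\kappa D\,\E e(t),
\end{equation*}
and likewise with $H$ omitted. This proves (ii).

\textbf{Part (iii):} By \eqref{Eq:upper}, we may assume that $\bar K>0$. For $\theta=1/(2D)=q/(2M)$, Lemma \ref{Lem:slope} gives
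\begin{equation*}
\E\exp(\theta Y(t))\le\Bigl(\frac{q}{\exp(-\theta)-1+q}\Bigr)^{M}\le\Bigl(1-\frac1{2M}\Bigr)^{-M},
\end{equation*}
which is at most $2$. The weights $e(t)/\bar K$ have expected sum one, so Jensen's inequality yields
\begin{align*}
\frac{\theta}{\bar K}\sum_{t=1}^T\E[e(t)Y(t)]&\le\ln\Bigl(\frac1{\bar K}\sum_{t=1}^T\E\bigl[e(t)\exp(\theta Y(t))\bigr]\Bigr)\\
&\le\ln(2T/\bar K).
\end{align*}
Substituting this into \eqref{Eq:upper} proves (iii).

\section{Proof of Theorem \ref{Thm:example}}\label{App:example}
Let $\ell(t)=\lfloor\log_4t\rfloor$, and let $B_t$ be the event that no packet is delivered in the $\ell(t)$ slots before slot $t$. The policy uses channel $2$ on $B_t$ and channel $1$ otherwise. Whatever the past, a slot has no delivery with probability at least $1/2$, so $\Prob(B_t)\ge2^{-\ell(t)}\ge t^{-1/2}$. Thus $b=\sum_{t=1}^T\Prob(B_t)$ satisfies $b\ge\sqrt T$. Also $b\ge\bar K$, since channel $2$ is used only on $B_t$.

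On $B_t$, we have $y_1(t)\ge\ell(t)+1\ge\log_4t$. A packet arrives in slot $t$ with probability $\lambda$, independently of $B_t$. When both events occur, \eqref{Eq:slope} and \eqref{Eq:single} give $\delta(t)\ge\frac14\log_4t$, whether the source transmits or idles. The slots $t\le\sqrt T/2$ contribute at most $b/2$ to $b$, and all other slots have $\log_4t\ge\frac12\log_4(T/4)$. Therefore, by \eqref{Eq:identity},
\begin{equation*}
R(T)\ge\frac\lambda4\sum_{t=1}^T\Prob(B_t)\log_4t\ge\frac{\lambda b}{16}\log_4(T/4),
\end{equation*}
which proves both assertions.

\end{document}
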